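# THE LAST DISAGREEMENT: SHORT PROOFS FOR CACHE-COMPLETE CONE PREFILL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cone prefill evaluates only the ancestors of a decoder's requested logits and cached state. Chen et al. (2027) prove that, on a static deterministic computation graph, it is exact in real arithmetic and minimal among schedules that only delete operations. We obtain both statements from one observation: the last node on which a schedule disagrees with the cone is a node that the schedule computes and never uses. Looking at the last disagreement also simplifies their information bound for purely local stacks with an injective readout and layers injective in their oldest input. There, each layer moves the last disagreement between two sequences forward by exactly its radius. For continuous encodings on open domains, we replace the appeal to invariance of domain by a short calculus argument. The theorems are those of Chen et al., with no added hypotheses.

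## 1 INTRODUCTION

A decoder reads a prompt in order to return some logits and leave a state from which generation can continue. With local attention, much of the usual computation contributes to neither. The operations that do contribute form the *cache-complete cone*. The main result of Chen et al. (2027), their Theorems 1 and 2, says that evaluating this cone suffices and that no schedule obtained by deleting operations evaluates less. How little argument does this guarantee need?

The existing proof treats sufficiency and necessity separately. It checks that the cone is closed under predecessors, compares two executions by induction, and then follows paths to establish minimality. A second line of argument, with two lemmas and a backward reconstruction, identifies the prompt information that a re-encoded state must keep.

We approach both questions by ordering the objects to be compared and examining the last place where they differ. This note provides:

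- **One argument for exactness and minimality.** On a static deterministic graph, every deletion-only schedule can be pruned to the cone without changing a surviving value. This is the main theorem in full (Section 2).
- **Suffix identification without reconstruction.** Under the same locality, injectivity, and horizon assumptions as Chen et al., one lemma yields the identification claims of both their Theorem 4 and their Corollary 1 (Section 3).
- **Dimension bounds from calculus.** The bounds for continuous encodings on open domains, including their fixed-key Theorem 3, follow from polynomial approximation and Stokes' formula on a cube (Section 3).

The earlier proof of the main theorem is already elementary, so the gain there is modest. The gain is larger for the information bound. We use no lemma of Chen et al.

## 2 Pruning a Schedule to the Cone

We describe schedules and the cone by local rules, and then compare the two rules.

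### 2.1 Targets and Schedules

Dense prefill is a finite acyclic graph $G=(\mathcal V,\mathcal E)$, with nodes listed in a topological order. Each node is written once. It either loads a fixed input or applies a deterministic operator to its predecessors, which we say it *reads*. Parameters, masks, absolute positions, and cache conventions are part of the operators, and arithmetic is real.

The *targets* are $\Omega=\mathcal O\cup\mathcal C$, where $\mathcal O$ holds the requested outputs and $\mathcal C$ the continuation state. We assume that $G$ records every operator input and that $\mathcal C$ includes all prefill values and metadata read by decoding. The outputs along a legal continuation $u$ are therefore a function $\Phi(c,u)$ of the values $c$ on $\mathcal C$.

A *deletion-only schedule*, or simply a *schedule*, is a set $S\subseteq\mathcal V$ satisfying

$$v\in\Omega\ \text{ or some node of }S\text{ reads }v\quad\Longrightarrow\quad v\in S. \tag{1}$$

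It runs the original instructions at its own nodes and skips the others. Dense prefill is the schedule $\mathcal V$.

### 2.2 The Cone

The cone $K$ consists of the targets and their ancestors. A path to a target either has length zero or has a first edge, so

$$v\in\Omega\ \text{ or some node of }K\text{ reads }v\quad\Longleftrightarrow\quad v\in K. \tag{2}$$

### 2.3 Exactness and Minimality Together

**Theorem 1** (Exactness and minimality; Chen et al., Theorems 1 and 2)**.** *In the setting of Section 2.1, the cone is a schedule and is contained in every schedule, so it is the unique inclusion-minimal one. It computes the same requested outputs and continuation state as dense prefill, and gives the same outputs on every legal continuation.*

At the last node where $S$ and $K$ disagree, the left sides of (1) and (2) are the same condition. This forces the node to be an unused member of $S$, which can be deleted (Appendix A). Thus **every schedule prunes to the cone**.

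For example, take nodes $x_1,x_2,x_3,y_1,y_2,y_3$ in this order, where $y_t$ reads $x_t$ and, if $t>1$, also $x_{t-1}$. Let the targets be the output $y_3$ and the cached row $x_3$. Starting from dense prefill, the argument deletes $y_2$, then $y_1$, then $x_1$. What remains is the cone $\{x_2,x_3,y_3\}$.

## 3 Information That Survives Re-encoding

Theorem 1 keeps the native state. If the representation may change, the relevant question is which inputs the observations can tell apart.

**Definition 1** (Sufficient encoding)**.** *A map $E$ from a set of inputs to $\mathbb R^m$ is* sufficient *if inputs with equal codes give equal observations on every legal continuation. The* minimum dimension *is the least $m$ for which a continuous sufficient encoding exists.*

As in Chen et al., the code may be formed during prefill, and decoding may recompute freely from it. The model, prompt length, positions, and set of legal continuations are the same for all inputs.

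**Local stacks.** Given input rows $\mathbf h_{0,t}=\mathbf x_t\in\mathbb R^d$, a purely local stack with radii $\rho_1,\dots,\rho_L\ge0$ computes

$$\mathbf h_{\ell,t}=F_{\ell,t}\big(\mathbf h_{\ell-1,\max(1,t-\rho_\ell)},\dots,\mathbf h_{\ell-1,t}\big),\qquad \mathbf z_t=G_t(\mathbf h_{L,t}). \tag{3}$$

The prompt occupies positions $1,\dots,n$, and continuation tokens supply the later rows. Decoding with rolling caches computes these same logits $\mathbf z_t$. Put $\Delta=\sum_\ell\rho_\ell$ and assume:

**(I)** For $t>\rho_\ell$, the map $F_{\ell,t}$ is injective in its first argument when any other arguments are fixed. Every readout $G_t$ is injective.

Set $\epsilon=0$ if we observe only future logits, and $\epsilon=1$ if we also observe the prompt logits $\mathbf z_n$. In both cases the observed positions are those with $t>n-\epsilon$.

**Theorem 2** (The identified suffix; Chen et al., Theorem 4 and Corollary 1)**.** *Assume (I), let $u$ be any legal continuation of length $\Delta$, and put $s=\min(n,\Delta+\epsilon)$. For two prompts, the following are equivalent:*

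*(a) their last $s$ rows agree;*

*(b) their observations agree on every legal continuation;*

*(c) their observations agree on $u$.*

*If the prompt domain contains a nonempty open set of length-$s$ suffixes after some fixed prefix, the minimum dimension is $sd$.*

The proof rests on one fact: **each layer advances the last disagreement by exactly its radius** (Appendix B.1). For example, with two layers of radius one, prompts that last differ at $n-1$ give logits that last differ at $n+1$, which decoding observes. Prompts that last differ at $n-2$ give logits that last differ at $n$, which is observed only when $\epsilon=1$.

The lower bound also covers continuous encoders of the native cache whenever that cache depends continuously on the prompt, as Chen et al. assume. The composition is then a continuous encoder of the prompt.

**A fixed-key layer.** Take one softmax-attention layer with window $b+1$ and $b\ge1$ cached rows, indexed from the oldest. The keys $\mathbf k_j$ are fixed, and the tuple of values $\mathbf v_j$ ranges over a nonempty open set. New queries, keys, and values are determined by the supplied token and its position. The possible queries, including the attention scale, are $\mathbf q_1,\dots,\mathbf q_J$, and each can be chosen at every step. The legal continuations are all token sequences of length at most $H$, where $H\ge1$.

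At step $t$ we observe $\mathbf g_t(u)+W_{\rm logit}\mathbf o_t$, where $\mathbf o_t$ is the attention output and $\mathbf g_t$ depends only on the supplied tokens. Write

$$r=\operatorname{rank}W_{\rm logit},\quad h=\min(H,b),\quad w_{aj}=e^{\mathbf q_a^\top\mathbf k_j},\quad W_h=[w_{aj}]_{1\le a\le J,\ h\le j\le b}.$$

**Theorem 3** (Fixed keys; Chen et al., Theorem 3)**.** *For this layer the minimum dimension is $d_H=r(h-1+\operatorname{rank}W_h)$. It is attained by storing, in $r$ coordinates each, the vectors $W_{\rm logit}\mathbf v_j$ for $j<h$ and the sums $\sum_{j=h}^b w_{aj}W_{\rm logit}\mathbf v_j$ for $a$ indexing a row basis of $W_h$.*

In both theorems the lower bound comes from a cube of pairwise distinguishable inputs. Appendix B.2 shows that such a cube cannot be mapped continuously and injectively into fewer coordinates.

## 4 Related Work

The proofs draw on three classical subjects: deleting unused computation, propagating differences, and comparing dimensions.

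**Deleting computation.** The cone is a backward program slice (Weiser, 1984), and Reps & Yang (1988) prove that slices preserve program behavior. Xian (2026) proves exactness of a suffix schedule for local layers over a shared global cache, using backward counting followed by forward induction. Chen et al. (2027) give the general graph statement with minimality. Repeated removal of unread assignments is standard dead-code elimination, and (2) is a liveness rule (Aho et al., 1986). We claim no novelty for that procedure. We apply it to an arbitrary schedule, so that it proves both halves of the theorem at once.

**Propagating differences.** Condition (I) is the analogue of left permutivity for cellular automata (Hedlund, 1969), where it is a standard fact that an extreme disagreement travels at maximal speed. Chen et al. note the connection with permutive automata. They also remark, after their reconstruction, that the newest differing row separates two prompts. We make the position of that disagreement the induction hypothesis. The suffix-sum subtraction in our proof of Theorem 3 is theirs, and comparing states by their future behavior goes back to Nerode (1958).

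**Comparing dimensions.** That a cube does not embed in a lower-dimensional Euclidean space is a form of Brouwer's (1911) invariance of dimension. Chen et al. and He & Yu (2026) obtain their encoding bounds from invariance of domain. Müger (2013) gives a combinatorial proof of invariance of dimension for cubes. Appendix B.2 combines two known ideas: separating opposite faces (Eilenberg & Otto, 1938; Müger, 2013) and the Jacobian argument from analytic proofs of Brouwer's fixed-point theorem (Lax, 1999; Carbery, 2012).

## 5 Discussion

**What became simpler.** Table 1 compares the arguments. The cube lemma takes more space than a citation, but it removes the only deep theorem on which the earlier proofs depend.

Table 1: **Steps used by the two sets of proofs.**

| Claim | Chen et al. | This note |
|---|---|---|
| Exact targets and minimality | Closure check, induction on values, path argument | One finite descent |
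| Suffix identification | Forgetting lemma, maximal-delay lemma, backward reconstruction | One induction on layers |
| Adding the prompt logits | Separate proof with cases | Set $\epsilon=1$ |
| Dimension lower bounds | Invariance of domain, cited | Calculus lemma, proved |

**What is not covered.** We do not revisit the row-count formulas, forgetting for caches that no prompt produces, or the conditions on attention weights that imply (I). None is needed for the theorems above. Like the originals, our statements do not bound floating-point error.

## AI USE STATEMENT

This note was written by an AI model. Its proofs have not been checked by a proof assistant.

## REFERENCES

A. V. Aho, R. Sethi, and J. D. Ullman. *Compilers: Principles, Techniques, and Tools*. Addison-Wesley, 1986.

L. E. J. Brouwer. Beweis der Invarianz der Dimensionenzahl. *Mathematische Annalen*, 70:161–165, 1911.

A. Carbery. The Brouwer fixed point theorem and the Borsuk–Ulam theorem. arXiv:1205.4540, 2012.

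Z. Chen, K. Liu, L. Ao, Y. Liu, and X. Yan. Cache complete cone prefill for local-attention decoders. arXiv:2612.50232, 2027. Descriptions of its proofs refer to Appendices A and E of the version submitted to ICLR 2027.

S. Eilenberg and E. Otto. Quelques propriétés caractéristiques de la dimension. *Fundamenta Mathematicae*, 31:149–153, 1938.

J. He and D. Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381, 2026.

G. A. Hedlund. Endomorphisms and automorphisms of the shift dynamical system. *Mathematical Systems Theory*, 3:320–375, 1969.

P. D. Lax. Change of variables in multiple integrals. *American Mathematical Monthly*, 106:497–501, 1999.

M. Müger. A remark on the invariance of dimension. arXiv:1310.8090, 2013.

A. Nerode. Linear automaton transformations. *Proceedings of the American Mathematical Society*, 9(4):541–544, 1958.

T. Reps and W. Yang. The semantics of program slicing. Technical report, University of Wisconsin–Madison, 1988.

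M. Weiser. Program slicing. *IEEE Transactions on Software Engineering*, SE-10(4):352–357, 1984.

X. Xian. Shared global KV with layer-specific local history. arXiv:2609.28006, 2026.

## A PROOF OF EXACTNESS AND MINIMALITY

*Proof of Theorem 1.* Let $S\ne K$ be a schedule, and let $v$ be the last node lying in exactly one of $S$ and $K$. Every reader of $v$ comes later, so the left sides of (1) and (2) are equivalent at $v$. They are false, since otherwise $v$ would lie in both sets. By (2), $v\notin K$. Hence $v$ lies in $S$, is not a target, and is read by nothing in $S$. Deleting it leaves a schedule and changes no other value.

Repeating this step shrinks $S$ to $K$. So $K$ is contained in every schedule, and taking $S=\mathcal V$ shows that $K$ is a schedule with the dense values. In particular it has the dense outputs, the dense state $c$, and the dense continuation outputs $\Phi(c,u)$. □

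## B PROOFS OF THE INFORMATION BOUNDS

### B.1 The Last Disagreement in a Stack

**Lemma 1** (Exact propagation)**.** *Assume (I). If two input sequences of length $N$ last differ at position $p$, and $p+\Delta\le N$, then their logits last differ at position $p+\Delta$.*

*Proof.* Suppose the inputs to a layer of radius $\rho$ last differ at $j$, where $j+\rho\le N$. Windows ending after $j+\rho$ lie entirely after $j$, so their outputs agree. The window ending at $j+\rho$ is full and differs in its first entry alone, so its outputs differ by (I). The layer's outputs therefore last differ at $j+\rho$. Apply this to each layer in turn, and then to the readout, which has radius zero. □

### B.2 A Cube Needs All of Its Coordinates

We use three facts from calculus:

- A continuous map on a cube is a uniform limit of polynomial maps (Weierstrass).
- For two disjoint compact subsets of $\mathbb R^m$, some smooth function equals $0$ on the first and $1$ on the second.
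- A smooth $(k-1)$-form $\alpha$ on $Q=[0,1]^k$ satisfies $\int_Q d\alpha=\int_{\partial Q}\alpha$ (Stokes).

**Lemma 2** (Cubes)**.** *If $m<k$, there is no continuous injection $f:Q\to\mathbb R^m$.*

*Proof.* Suppose $f$ exists. For each $i$, it sends the faces $y_i=0$ and $y_i=1$ to disjoint compact sets. So does a sufficiently close polynomial approximation $P$. Choose a smooth $\varphi_i:\mathbb R^m\to\mathbb R$ equal to $0$ and $1$ on the respective $P$-images. Then $\psi_i=\varphi_i\circ P$ equals $y_i$ on both faces. Put

$$\omega_i=d\psi_1\wedge\dots\wedge d\psi_i\wedge dy_{i+1}\wedge\dots\wedge dy_k\qquad(0\le i\le k).$$

For $i\ge1$, let $\eta_i$ be this product with its $i$th factor omitted. Since $d\eta_i=0$,

$$\omega_i-\omega_{i-1}=(-1)^{i-1}\,d\big((\psi_i-y_i)\,\eta_i\big).$$

The form $(\psi_i-y_i)\eta_i$ restricts to zero on every face. Where $y_i$ is constant, its coefficient vanishes. Where $y_j$ is constant with $j\ne i$, so is $\psi_j$, and $\eta_i$ has $dy_j$ or $d\psi_j$ as a factor. Stokes' formula thus gives $\int_Q\omega_k=\int_Q\omega_0=1$.

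But $(\psi_1,\dots,\psi_k)$ factors smoothly through $\mathbb R^m$. Its Jacobian has rank at most $m<k$, so $\omega_k=0$, a contradiction. □

### B.3 Local Stacks

*Proof of Theorem 2.* Identical prompts satisfy (a)–(c). Otherwise let $p\ge1$ be their last disagreement, which appending a common continuation does not change. Condition (a) says $p\le n-s$, or equivalently

$$p+\Delta\le n-\epsilon.$$

If this holds, Lemma 1 shows that on any continuation the logits agree at all positions after $n-\epsilon$. This is (b), which implies (c). If it fails, then $n-\epsilon<p+\Delta\le n+\Delta$. Position $p+\Delta$ is then observed on $u$, and the logits differ there by Lemma 1, so (c) fails.

Storing the last $s$ rows is therefore a continuous sufficient encoding of dimension $sd$. Conversely, a sufficient encoding is injective on the given open set of suffixes. That set contains a cube of dimension $sd$, so Lemma 2 gives the lower bound. □

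### B.4 Fixed Keys

*Proof of Theorem 3.* For two value caches put $\boldsymbol\delta_j=W_{\rm logit}(\mathbf v_j-\mathbf v'_j)$. On a common continuation they have the same attention weights and the same appended values. Their logits agree after step $b$. At a step $t\le b$ with query $\mathbf q_a$, the logits differ by a positive multiple of

$$T_{t,a}=\sum_{j=t}^b w_{aj}\boldsymbol\delta_j.$$

The caches are thus indistinguishable exactly when $T_{t,a}=0$ for all $t\le h$ and all $a$. Since $T_{t,a}-T_{t+1,a}=w_{at}\boldsymbol\delta_t$ and $w_{at}>0$, this is equivalent to

$$\boldsymbol\delta_1=\dots=\boldsymbol\delta_{h-1}=0,\qquad T_{h,a}=0\ \text{ for all }a.$$

The last condition need only be imposed on a row basis of $W_h$. So two caches are indistinguishable exactly when the stated linear encoding $E$ agrees on them. In particular, $E$ is sufficient.

On the space of all value caches, $E$ maps onto $\mathbb R^{d_H}$. Indeed, the vectors $W_{\rm logit}\mathbf v_j$ vary independently over an $r$-dimensional space, and the chosen rows of $W_h$ are independent and involve only $j\ge h$. Let $R$ be a linear right inverse of $E$, and let $\mathbf v^0$ lie in the open domain. For small $\lambda>0$, the cube $\mathbf v^0+\lambda R[0,1]^{d_H}$ lies in the domain. Its points have distinct values of $E$ and are therefore pairwise distinguishable. Every sufficient encoding is injective on it, and Lemma 2 gives the lower bound. □
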